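# Ensemble Robustness on the Training Set Estimates Adversarial Risk, for Every Prior and Every Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The training error of a network that can fit arbitrary labels says little about its test error. Zahavy et al. (2016) proposed to measure instead how an ensemble of trained networks responds to adversarial perturbations of the training points. We ask whether this measurement can itself overfit. For posterior sampling and for regularized global minimization, we show that it essentially cannot, provided the data come from a mixture of $k$ components satisfying an isoperimetric inequality. The fraction of vulnerable training points then estimates the adversarial risk within $O(\sqrt{k\ln n/n})$, up to a bias that decays exponentially in the perturbation radius for Gaussian-like components. It also gives a confidence bound of the same form as a test set does. The guarantees do not depend on the architecture, the prior, the regularizer or the temperature, and they need neither convexity nor continuity. They yield a support vector bound for non-convex learning and a law of robustness with no parameter count. Examples show that the bias in the confidence bound is optimal up to a factor of two in the radius, and that the conclusion fails for stochastic gradient descent.

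## 1 Introduction

Large neural networks reach zero training error whether or not they have learned anything. Zahavy et al. (2016) suggested that the two cases can be told apart by *ensemble robustness*: the change in loss under the worst small perturbation of a training point, averaged over the randomness of the algorithm. They observed that it correlates with test error, and asked whether it could replace cross-validation.

Their proposal raises a question. Robustness is measured at the same points that the network was fitted to, so why should it be more trustworthy than the training error? A learner could place a small flat region around each training point and be wrong everywhere else. The partition argument of Xu and Mannor (2012) excludes this only when the neighborhoods of the training points cover most of the distribution. That takes a sample of size exponential in the dimension.

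We show that a large family of learners is unable to center such regions on the data. Suppose a learner ranks hypotheses by their training loss plus a penalty chosen in advance. If its outputs on two nearby training sets are both robustly correct, the two outputs must coincide, because neither hypothesis can tell the training sets apart. The training sets on which different hypotheses win robustly are therefore separated from one another. Isoperimetry leaves little room for many separated sets, and this fact replaces the usual union bound over hypotheses.

The argument covers posterior sampling, which is minimization with a random penalty. It gives a confidence bound with no complexity term (Theorem 1). We then prove that the training measurement is accurate in both directions (Theorem 2), which justifies using it for model selection. On random labels the same argument shows that no prior makes memorization robust, however large the network (Theorem 3).

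## 2 Related Works

The bound of Xu and Mannor (2012) pays $\sqrt{K/n}$ for a partition into $K$ cells, and Zahavy et al. (2016) extended the framework to randomized algorithms. Kawaguchi et al. (2022) replaced $K$ by the number of occupied cells, up to a logarithm. Than et al. (2024) averaged the robustness level over cells. These bounds are vacuous when each training point occupies its own cell. We replace small cells by expanding components, of which a Gaussian has one in every dimension.

PAC-Bayes bounds (Seeger, 2002) pay the divergence from the posterior to the prior. Maurer (2025) and Maurer et al. (2025) control this term at low temperature, the latter by integrating training errors over all higher temperatures. Privacy and stability allow a Gibbs posterior to serve as a prior, but only at high temperature (Dziugaite and Roy, 2018; Rivasplata et al., 2020). Gat et al. (2022) use a log-Sobolev inequality for the data and retain the divergence to the prior. Our bounds contain no such term and hold at zero temperature.

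The risk of a support vector machine is controlled by its number of support vectors (Vapnik, 1998; Bousquet et al., 2020). This works because a convex problem ignores its strictly satisfied constraints. Non-convex extensions instead count a subsample that reproduces the solution (Campi et al., 2018; Campi and Garatti, 2023). Such a subsample is found by retraining and may contain points far from the boundary. Our bound counts only the violated or nearly active constraints of one trained model.

Isoperimetry turns test error into adversarial examples near *test* points (Gilmer et al., 2018; Fawzi et al., 2018). Bubeck and Sellke (2021) used mixtures of isoperimetric distributions to show that smooth interpolation needs many parameters, and Wei et al. (2021) used expansion to analyze self-training. We borrow this type of assumption, but we draw conclusions about *training* points without limiting the hypothesis class.

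## 3 Preliminaries

We describe the learning problem, the algorithms we cover, and the assumption on the data.

**Problem setup.** The sample space $(\mathcal Z,\rho)$ is a complete separable metric space, and $\mathbf s=(s_1,\dots,s_n)$ is drawn i.i.d. from $\mu$. Fix a radius $r>0$. For labeled data take $\rho((x,y),(x',y'))=\|x-x'\|+r\mathbf 1\{y\ne y'\}$, so that perturbations smaller than $r$ preserve labels. Write $N_t(D)=\{z:\rho(z,D)<t\}$.

The hypothesis space $\mathcal H$ is standard Borel and the loss $\ell:\mathcal H\times\mathcal Z\to[0,\infty)$ is Borel. The main examples are the 0-1 loss and the hinge loss. Expected and empirical losses are denoted $\mathcal L$ and $\ell_{\rm emp}$. A function of $h$ evaluated at a distribution $Q$ means its average under $Q$. Measures are completed, so analytic sets are measurable. We set

$$\mathrm{kl}_+(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}\quad\text{if }a<b,$$

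and $\mathrm{kl}_+(a\|b)=0$ otherwise. We use the standard facts that $\mathrm{kl}_+(a\|b)\ge2(b-a)_+^2$, and that $\mathrm{kl}_+(a\|b)\le\xi$ implies $b\le a+\sqrt{2a\xi}+2\xi$.

**Randomized algorithms.** Fix an inverse temperature $\beta\in(0,\infty]$, with $\infty\cdot0=0$.

**Definition 1 (Randomized minimizer).** Independently of the data, a randomized minimizer draws a finite or countable list of hypotheses $h_j$ with real penalties $\Omega_j$, where $\Omega_j\to\infty$ if the list is infinite. It outputs $h_J$, where $J$ is the least index minimizing

$$F_j(\mathbf s)=\Omega_j+\beta\sum_{i=1}^n\ell(h_j,s_i).$$

If no $F_j$ is finite, it outputs a failure symbol $\perp$.

One example is global minimization over finite-precision networks with any regularizer, such as weight decay toward a random initialization. Another is sampling from the posterior of any prior $P$ on $\mathcal H$ (Lemma 2):

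$$\pi_{\mathbf s}(dh)=Z_{\mathbf s}^{-1}e^{-\beta\sum_i\ell(h,s_i)}P(dh).$$

When discussing posteriors we assume $Z_{\mathbf s}>0$ almost surely. For $\beta=\infty$, the posterior is the prior conditioned on fitting the data.

**Expansion.** We assume that enlarging a set increases its odds by a fixed factor. This is isoperimetry of logistic type (Bobkov and Houdré, 1997).

**Definition 2 (Expanding mixture).** Let $0<\theta<1$. A probability measure $\nu$ is $\theta$-expanding if, for every Borel set $D$, the numbers $a=\nu(D)$ and $b=\nu(N_{r/2}(D))$ satisfy

$$a(1-b)\le\theta\, b(1-a),\qquad\text{equivalently}\qquad a\le b\,[\theta+(1-\theta)a].\tag{1}$$

We call $\mu$ a $(k,\theta)$-mixture if $\mu=\sum_{c=1}^kp_c\mu_c$, where $p_c>0$ and each $\mu_c$ is $\theta$-expanding.

The components may overlap, and the learner need not know them. A measure carried by a cell of diameter less than $r/2$ is $\theta$-expanding for every $\theta$. Thus $k$ need never exceed a covering number, and it can be far smaller.

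Let $\Phi$ be the standard normal distribution function and put $\vartheta(t)=\big(\Phi(-t/2)/\Phi(t/2)\big)^2$. By Lemma 1, every $\sigma$-Lipschitz image of a standard Gaussian is $\theta$-expanding with

$$\theta=\vartheta\Big(\frac r{2\sigma}\Big)\le\exp\Big(-\max\Big\{\sqrt{\tfrac2\pi}\,\frac r\sigma,\ \frac{r^2}{16\sigma^2}\Big\}\Big).\tag{2}$$

For $\mathcal N(m,\sigma^2I_d)$ this gives $\theta<0.04$ at $r=4\sigma$ and $\theta<0.0006$ at $r=8\sigma$. By comparison, two training points are about $\sigma\sqrt{2d}$ apart.

## 4 Ensemble Robustness on Training and Test Data

We measure robustness on balls, as Zahavy et al. do in their experiments.

**Definition 3 (Safe and vulnerable points).** Let $A_h=\{z:\ell(h,z)=0\}$ and $C_h=\{z:N_r(\{z\})\subseteq A_h\}$. Points of $C_h$ are *safe* for $h$, and all others are *vulnerable*. We set $A_\perp=C_\perp=\emptyset$. The adversarial risk and its training counterpart are

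$$R(h)=1-\mu(C_h),\qquad \hat R(h)=\frac1n\#\{i:s_i\notin C_h\}.$$

The ensemble robustness of a distribution $Q$ on these balls is

$$\bar\epsilon(Q)=\max_i\ \mathbb E_{h\sim Q}\sup_{\rho(z,s_i)<r}|\ell(h,s_i)-\ell(h,z)|.$$

For the 0-1 loss, $\mathcal L\le R$ and $\hat R(Q)\le\ell_{\rm emp}(Q)+\bar\epsilon(Q)$. If $Q$ also fits the data, then $\hat R(Q)$ is exactly ensemble robustness with the maximum over $i$ replaced by an average. All proofs for this section are in the supplementary material.

**Theorem 1.** *Let $\mu$ be a $(k,\theta)$-mixture and let $h$ be the output of a randomized minimizer. Then*

$$\mathbb E\exp\Big(n\,\mathrm{kl}_+\big(\hat R(h)\,\big\|\,(1-\theta)R(h)\big)\Big)\le(n+1)^k.\tag{3}$$

*Hence, with probability at least $1-\delta$ over $\mathbf s$ and $h$,*

$$\mathrm{kl}_+\big(\hat R(h)\,\big\|\,(1-\theta)R(h)\big)\le\xi:=\frac{k\ln(n+1)+\ln(1/\delta)}n.$$

A fresh test set of size $n$ would give $\mathrm{kl}_+(\hat R\|R)\le\ln(1/\delta)/n$. Reusing the training set costs only the factor $1-\theta$ and the term $k\ln(n+1)$. Any certified upper bound on $\hat R$ may be used in its place.

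For the hinge loss, Theorem 1 is a support vector bound. Suppose that $m$ training points violate the margin or lie within distance $r$ of a violation. Then the classification error is $O\big((m+k\ln(n+1)+\ln(1/\delta))/((1-\theta)n)\big)$, for networks of any size.

The exponential moment (3) also covers approximate posteriors.

**Corollary 1.** *Let $\mu$ be a $(k,\theta)$-mixture, and fix $P$ and $\beta$. With probability at least $1-\delta$ over $\mathbf s$, simultaneously for all distributions $Q$ on $\mathcal H$,*

$$\mathrm{kl}_+\big(\hat R(Q)\,\big\|\,(1-\theta)R(Q)\big)\le\frac{\mathrm{KL}(Q\|\pi_{\mathbf s})}n+\xi.$$

*In particular, for the 0-1 loss, $\beta=\infty$ and $\bar\epsilon=\bar\epsilon(\pi_{\mathbf s})$,*

$$(1-\theta)\,\mathcal L(\pi_{\mathbf s})\le\bar\epsilon+\sqrt{2\bar\epsilon\xi}+2\xi.$$

This is Seeger's bound with the posterior in the place of the prior. For $\beta=\infty$ and an interpolating $Q$, we have $\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|\pi_{\mathbf s})+\ln(1/Z_{\mathbf s})$. The corollary removes the last term, which can exceed $n$. At finite $\beta$, the divergence that remains is the variational gap minimized by Bayes-by-backprop (Blundell et al., 2015).

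For a loss that never vanishes, such as cross-entropy, apply the corollary to $(\ell-\tau)_+$ with a fixed $\tau>0$. A point is then safe when its loss stays at most $\tau$ on the ball. The posterior for $\ell$ has density at most $e^{n\beta\tau}$ with respect to the posterior for $(\ell-\tau)_+$, so it satisfies the bound with right side $\beta\tau+\xi$.

Theorem 1 leaves open whether $\hat R$ can be much too pessimistic. The next result shows that it cannot.

**Theorem 2.** *Under the assumptions of Theorem 1, for every $n\ge1$,*

$$\mathbb E\,\big|\hat R(h)-R(h)\big|\le4\theta+3\sqrt{\frac{k\ln(n+1)}n}.$$

This holds even when the ordinary training error is zero and the ordinary test error is at chance level. Together, the two theorems give a guarantee for the model selection procedure proposed by Zahavy et al.

**Corollary 2.** *Run $T$ randomized minimizers with the same loss on one sample from a $(k,\theta)$-mixture. Among their outputs $h^{(1)},\dots,h^{(T)}$, let $\hat h$ minimize $\hat R$. Then*

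$$\mathbb E R(\hat h)\le\min_t\mathbb E R(h^{(t)})+5\theta+4\sqrt{\frac{k\ln(n+1)+\ln T}n}.$$

## 5 Examples

Three models that can be solved directly show the role of each assumption.

### 5.1 The radius is optimal up to a factor of two

Let $\mu=\mathcal N(0,I_d)$, so $k=1$. Hypotheses are unit vectors $w$ with the uniform prior, the loss is $\mathbf 1\{\langle w,z\rangle<-r/2\}$, and $\beta=\infty$. The safe set is $\{z:\langle w,z\rangle\ge r/2\}$, so $R(w)=\Phi(r/2)$ for all $w$.

Fix $n$ and let $d\to\infty$. The Gram matrix of the vectors $s_i/\sqrt d$ tends to the identity. Under the prior, the numbers $\langle w,s_i\rangle$ therefore tend to independent standard normals. Under the posterior they tend to independent normals conditioned to be at least $-r/2$. Letting $n\to\infty$ afterwards gives

$$\hat R\longrightarrow1-\frac{\Phi(-r/2)}{\Phi(r/2)}=\big(1-\vartheta(r)\big)R$$

in probability. The equality uses $\Phi(r/2)+\Phi(-r/2)=1$.

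Thus, for every $r$, Theorem 1 holds for standard Gaussians with $\theta=\vartheta(r/2)$ and fails with any constant below $\vartheta(r)$. Since $R-\hat R$ tends to at least $\vartheta(r)/2$, a bias term is also needed in Theorem 2.

### 5.2 The number of components matters

Let $\mu$ be uniform on a space of $k$ points at mutual distance at least $r$. Hypotheses are subsets $h$, with loss $\mathbf 1\{z\notin h\}$, penalty $|h|$ and $\beta=\infty$. The output is the set of training points. It has $\hat R=0$ and $\mathcal L=R\ge1-n/k$.

This algorithm is also $(k,0)$ ensemble robust in the partition sense of Zahavy et al. Their Theorem 1 displays no dependence on the number of cells, and read literally it would bound the gap by $\sqrt{2/(\delta n)}$. A further assumption is therefore necessary for a bound of that kind.

### 5.3 Stochastic gradient descent can memorize robustly

Let $x_i\sim\mathcal N(0,I_d)$, with independent uniform labels $y_i=\pm1$. Run one pass of SGD on the hinge loss of a linear classifier, starting at zero with step size $d^{-2}$.

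Fix $n$ and let $d\to\infty$. With probability tending to one, all scores stay below $1$ in absolute value. Every step then makes an update, and the output is proportional to $\sum_iy_ix_i$. Each training point is correctly classified at distance $(1+o(1))\sqrt{d/n}$ from the boundary. For fixed $r$ we obtain $\hat R=0$, while the test error is $1/2$.

Theorem 1 therefore does not extend to SGD, and the divergence in Corollary 1 cannot be dropped.

## 6 Conclusions

For posterior sampling and regularized global minimization on expanding mixtures, robustness measured on the training set estimates adversarial risk nearly as well as a test set would. No measure of capacity enters the guarantee. The scope has two limits. Expansion is an assumption on the distribution, which we have not tested on real data. Also, a gradient attack gives only a lower bound on $\hat R$, whereas a certificate needs an upper bound. In view of Section 5.3, it would be useful to know which local training methods share the property.

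## References

- C. Blundell, J. Cornebise, K. Kavukcuoglu, D. Wierstra. Weight uncertainty in neural networks. ICML, 2015.
- S. Bobkov, C. Houdré. Some connections between isoperimetric and Sobolev-type inequalities. Mem. AMS, 1997.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 1975.
- O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
- S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.
- M. Campi, S. Garatti. Compression, generalization and learning. JMLR, 2023.
- M. Campi, S. Garatti, F. Ramponi. A general scenario theory for nonconvex optimization and decision making. IEEE Trans. Automat. Control, 2018.
- G. K. Dziugaite, D. Roy. Data-dependent PAC-Bayes priors via differential privacy. NeurIPS, 2018.
- A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. NeurIPS, 2018.
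- I. Gat, Y. Adi, A. Schwing, T. Hazan. On the importance of gradient norm in PAC-Bayesian bounds. NeurIPS, 2022.
- J. Gilmer et al. Adversarial spheres. arXiv:1801.02774, 2018.
- K. Kawaguchi, Z. Deng, K. Luh, J. Huang. Robustness implies generalization via data-dependent generalization bounds. ICML, 2022.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
- C. Maddison, D. Tarlow, T. Minka. A* sampling. NeurIPS, 2014.
- A. Maurer. Generalization of the Gibbs algorithm with high probability at low temperatures. arXiv:2502.11071, 2025.
- A. Maurer, E. Mirzaei, M. Pontil. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. arXiv:2510.06028, 2025.
- O. Rivasplata, I. Kuzborskij, C. Szepesvári, J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. NeurIPS, 2020.
- M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. JMLR, 2002.
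- Y. Shtarkov. Universal sequential coding of single messages. Probl. Inf. Transm., 1987.
- K. Than, D. Phan, G. Vu. Gentle local robustness implies generalization. arXiv:2412.06381, 2024.
- V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
- C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR, 2021.
- H. Xu, S. Mannor. Robustness and generalization. Machine Learning, 2012.
- T. Zahavy, B. Kang, A. Sivak, J. Feng, H. Xu, S. Mannor. Ensemble robustness and generalization of stochastic deep learning algorithms. arXiv:1602.02389, 2016.

# Supplementary material

## 7 Understanding Memorization via Ensemble Robustness

Bubeck and Sellke (2021) show that smooth interpolation of noisy labels needs roughly $nd$ parameters. In a large enough class, robust interpolators do exist. We show that no prior or penalty chosen in advance makes them the likely output.

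**Theorem 3 (Memorization is not robust).** *Let $x\sim\mathcal N(0,I_d/d)$, and let $y=\pm1$ be uniform and independent of $x$. Suppose that hypotheses are classifiers and that the loss is positive at every misclassified point. For the output of a randomized minimizer, let $M_y$ be the number of safe training points with label $y$. Then for every integer $m\ge1$,*

$$\mathbb P\{\min(M_+,M_-)\ge m\}\le\binom nm\Big(2e^{-r^2d/16}\Big)^m.$$

Take the 0-1 loss, $m=1$ and $r=4\sqrt{\ln(2n/\delta)/d}$. With probability at least $1-\delta$, *every* training point of one of the two classes has a misclassified point within distance $r$. The other class must be exempt, since a classifier can be constant apart from small spikes.

The loss may also be the adversarial 0-1 loss at a radius $r_0$. With the same probability, a posterior sample from the $r_0$-robust interpolators has all training margins of one class between $r_0$ and $r_0+r$.

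## 8 Technical Lemmas

The first two lemmas restate known facts in the form we need.

**Lemma 1.** *If $g:\mathbb R^q\to\mathcal Z$ is $\sigma$-Lipschitz, then the image under $g$ of the standard Gaussian measure $\gamma$ is $\theta$-expanding with $\theta$ as in (2).*

*Proof.* Put $t=r/(2\sigma)$. The Gaussian isoperimetric inequality (Borell, 1975; also due to Sudakov and Tsirelson) states that $\gamma(N_t(E))\ge\Phi(\Phi^{-1}(\gamma(E))+t)$ for Borel $E$. Moreover, $g^{-1}(N_{r/2}(D))\supseteq N_t(g^{-1}(D))$.

Sets of measure $0$ or $1$ satisfy (1) trivially. It thus suffices to bound $f(x+t)-f(x)$ from below, where $f(x)=\ln(\Phi(x)/\Phi(-x))$. Writing $\varphi=\Phi'$, we have $f'(x)=\varphi(x)/(\Phi(x)\Phi(-x))$. The classical identity

$$\Phi(x)\Phi(-x)=\frac1\pi\int_0^1\frac{e^{-x^2(1+u^2)/2}}{1+u^2}\,du$$

follows by comparing derivatives and values at $0$. It shows that $f'$ is even and increases with $|x|$. Hence

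$$f(x+t)-f(x)\ge f(t/2)-f(-t/2)=\ln(1/\vartheta(t)).$$

Finally, $f'(x)\ge f'(0)=\sqrt{8/\pi}$, and $f'(x)\ge|x|$ because $|x|\Phi(-|x|)\le\varphi(x)$. Integrating over $[-t/2,t/2]$ gives the inequality in (2). ∎

**Lemma 2 (Maddison et al., 2014; Li and El Gamal, 2018).** *Sampling from $\pi_{\mathbf s}$ can be realized by a randomized minimizer.*

*Proof.* Draw $h_j$ i.i.d. from $P$. Let $t_j$ be the arrival times of an independent unit-rate Poisson process, and put $\Omega_j=\ln t_j$. With $u(h)=e^{-\beta\sum_i\ell(h,s_i)}$, we have $F_j=\ln(t_j/u(h_j))$.

By the mapping theorem, the points $(t_j/u(h_j),h_j)$ with $u(h_j)>0$ form a Poisson process of intensity $dt\otimes u\,dP=Z_{\mathbf s}\,dt\otimes\pi_{\mathbf s}$. The mark of its first point has law $\pi_{\mathbf s}$. ∎

For $B\subseteq\mathcal Z^m$, let $B^+$ be its open $r/2$-neighborhood in the metric $\max_i\rho(z_i,z_i')$.

**Lemma 3.** *Let $\nu_1,\dots,\nu_m$ be $\theta$-expanding, with product $\nu$. For Borel sets $C\subseteq\mathcal Z$ and $B\subseteq C^m$,*

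$$\nu(B)\le\nu(B^+)\prod_{i=1}^m\big[\theta+(1-\theta)\nu_i(C)\big].$$

*Proof.* Set $B^{(0)}=B$. Obtain $B^{(i)}$ from $B^{(i-1)}$ by replacing each section $D$ in coordinate $i$ with $N_{r/2}(D)$. These sets are analytic. Inequality (1) extends to analytic sets by passing to a Borel subset of equal measure.

Coordinate $i$ has not been moved before step $i$, so each such section $D$ lies in $C$. By (1),

$$\nu_i(D)\le\nu_i(N_{r/2}(D))\,[\theta+(1-\theta)\nu_i(C)].$$

Fubini's theorem gives $\nu(B^{(i-1)})\le\nu(B^{(i)})[\theta+(1-\theta)\nu_i(C)]$. Chain these inequalities and use $B^{(m)}\subseteq B^+$. ∎

From now on, generate each $s_i$ by drawing a component $c_i\sim(p_c)$ and then $s_i\sim\mu_{c_i}$. Put

$$w_c(h)=\theta+(1-\theta)\mu_c(C_h).$$

The next lemma is the main step.

**Lemma 4 (Separation).** *Fix the list of a randomized minimizer and the components $c_1,\dots,c_n$. For every fixed $G\subseteq\{1,\dots,n\}$, the output $h$ satisfies*

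$$\mathbb E\prod_{i\in G}\frac{\mathbf 1\{s_i\in C_h\}}{w_{c_i}(h)}\le1.$$

*Proof.* Assume $G\ne\emptyset$, and condition on the points outside $G$. The remaining points have law $\nu=\bigotimes_{i\in G}\mu_{c_i}$. Let $B_j$ be the Borel set of tuples $(s_i)_{i\in G}$ for which $J=j$ and all these points lie in $C_{h_j}$.

We claim that the sets $B_j^+$ are disjoint. Suppose that $B_j^+$ meets $B_l^+$. Then there are samples $\mathbf s$ from $B_j$ and $\mathbf s'$ from $B_l$ that agree outside $G$ and satisfy $\rho(s_i,s_i')<r$ for all $i\in G$.

For $i\in G$, the point $s_i$ is safe for $h_j$, so $h_j$ has zero loss at both $s_i$ and $s_i'$. The same holds for $h_l$, because $s_i'$ is safe for it. Therefore

$$F_j(\mathbf s)=F_j(\mathbf s'),\qquad F_l(\mathbf s)=F_l(\mathbf s').$$

Index $j$ wins on $\mathbf s$ and index $l$ wins on $\mathbf s'$, so all four values are equal. The tie-breaking rule then gives $j\le l$ and $l\le j$. This proves the claim.

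By Lemma 3, the conditional expectation equals

$$\sum_j\frac{\nu(B_j)}{\prod_{i\in G}w_{c_i}(h_j)}\le\sum_j\nu(B_j^+)\le1.\qquad∎$$

The same proof applies to a measurable minimizer over an uncountable class, with ties broken by a fixed total order. The nonempty sets $B_h^+$ are disjoint open subsets of a separable space, so there are only countably many. Theorems 1 and 3 therefore cover such minimizers too.

## 9 Proof of Theorem 1

Fix the list; the bound will not depend on it. Put $b=(1-\theta)R(h)$, so that $\sum_cp_cw_c(h)=1-b$. For $G\subseteq\{1,\dots,n\}$ define

$$U_G=\prod_{i\in G}\frac{\mathbf 1\{s_i\in C_h\}}{1-b}.$$

We first bound $\mathbb EU_G$. The numbers $p_cw_c(h)/(1-b)$ form a probability vector. Hence

$$U_G\le\Big(\prod_{i\in G}\frac{\mathbf 1\{s_i\in C_h\}}{w_{c_i}(h)}\Big)\max_q\prod_{i\in G}\frac{q_{c_i}}{p_{c_i}},$$

where $q$ ranges over probability vectors on $\{1,\dots,k\}$. The maximum depends only on the components. Conditioning on them and applying Lemma 4 gives

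$$\mathbb EU_G\le\sum_{(c_i)_{i\in G}}\max_q\prod_{i\in G}q_{c_i}\le(n+1)^{k-1}.\tag{4}$$

The last step is the usual bound on the sum of Shtarkov (1987). Sequences with the same counts share a maximizer $q$, so together they contribute at most $1$. There are at most $(n+1)^{k-1}$ count vectors.

For every $t\in[0,1]$, expanding the product gives

$$\prod_{i=1}^n\Big(1-t+t\,\frac{\mathbf 1\{s_i\in C_h\}}{1-b}\Big)=\sum_Gt^{|G|}(1-t)^{n-|G|}U_G\le\sum_G\binom n{|G|}^{-1}U_G.$$

The right side does not involve $t$, and by (4) its expectation is at most $(n+1)^k$. We may therefore choose $t$ after seeing the data.

If $\hat R\ge b$, take $t=0$. Otherwise take $t=1-\hat R/b$, which makes the left side equal to

$$\Big(\frac{\hat R}b\Big)^{n\hat R}\Big(\frac{1-\hat R}{1-b}\Big)^{n(1-\hat R)}.$$

In both cases the left side is $\exp(n\,\mathrm{kl}_+(\hat R\|b))$. Averaging over the list proves (3), and Markov's inequality gives the confidence bound. ∎

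*Proof of Corollary 1.* We use the standard PAC-Bayes change of measure. Put $\psi(h)=n\,\mathrm{kl}_+(\hat R(h)\|(1-\theta)R(h))$. By Lemma 2, (3) and Markov's inequality, $\ln\mathbb E_{\pi_{\mathbf s}}e^\psi\le n\xi$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives $\mathbb E_Q\psi\le\mathrm{KL}(Q\|\pi_{\mathbf s})+n\xi$ for all $Q$.

The function

$$\mathrm{kl}_+(a\|b)=\sup_{\lambda\ge0}\{-\lambda a-\ln(1-b+be^{-\lambda})\}$$

is jointly convex, so Jensen's inequality proves the first claim. For the second, take $Q=\pi_{\mathbf s}$ and use $\mathcal L\le R$ and $\hat R(\pi_{\mathbf s})\le\bar\epsilon$. ∎

## 10 Proof of Theorem 2

Fix the list. First suppose $k=1$, and put $\Delta=\hat R-R$ and $\zeta=\sqrt{\ln(n+1)/(2n)}$.

**Underestimation.** Let $Y=((1-\theta)R(h)-\hat R(h))_+$. By (3), $\mathbb Ee^{2nY^2}\le n+1$, so Jensen's inequality gives $\mathbb EY\le\zeta$. Since $-\Delta(h)\le\theta+Y$, the output of every list satisfies

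$$\mathbb E(-\Delta(h))_+\le\theta+\zeta.\tag{5}$$

**Overestimation.** Call a hypothesis $g$ *accurate* if $\mu(A_g)\ge1-\theta$. We have $N_{r/2}(N_{r/2}(C_g))\subseteq A_g$. If $g$ is not accurate, two applications of (1) give

$$\mu(C_g)\le\frac{\mu(C_g)}{1-\mu(C_g)}\le\theta^2\frac{\mu(A_g)}{1-\mu(A_g)}\le\theta.$$

In that case $\Delta(g)\le1-R(g)\le\theta$.

Let $\tilde h$ be the output when the list is restricted to its accurate members. If $h$ is accurate, then $h=\tilde h$. Hence, in all cases,

$$\Delta(h)_+\le\theta+\Delta(\tilde h)_+.\tag{6}$$

We bound the mean of $\Delta(\tilde h)$ by a leave-one-out argument. Let $\tilde h_i$ be the output of the restricted list when $s_i$ is deleted, and put $X_i(g)=\mathbf 1\{s_i\notin C_g\}-R(g)$. Since $\tilde h_i$ is independent of $s_i$, we have $\mathbb EX_i(\tilde h_i)=0$. There are three cases.

1. If $\tilde h_i=\perp$, then $\tilde h=\perp$.
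2. If $\tilde h_i$ has zero loss at $s_i$, then restoring $s_i$ leaves its objective unchanged and lowers no other objective. So $\tilde h=\tilde h_i$.
3. Otherwise $\tilde h_i$ is accurate and has positive loss at $s_i$. This has probability at most $\theta$, and here $X_i(\tilde h_i)\ge0$ and $X_i(\tilde h)\le1$.

Thus $\mathbb EX_i(\tilde h)\le\theta$. Averaging over $i$ gives $\mathbb E\Delta(\tilde h)\le\theta$. Adding (5) for the restricted list gives $\mathbb E\Delta(\tilde h)_+\le2\theta+\zeta$. Combining this with (5) and (6),

$$\mathbb E|\Delta(h)|\le4\theta+2\zeta.\tag{7}$$

**Mixtures.** Let $n_c$ be the number of points from component $c$. Let $\hat R_c$ be the fraction of them that are vulnerable, and put $R_c=1-\mu_c(C_h)$.

Condition on all the $c_i$ and on the points outside component $c$. Absorb the losses at those points into the penalties, and discard hypotheses whose penalty becomes infinite. What remains is a minimizer as in Definition 1, run on $n_c$ independent points from $\mu_c$. For $n_c\ge1$, inequality (7) bounds the conditional mean of $|\hat R_c-R_c|$ by $4\theta+\sqrt{2\ln(n+1)/n_c}$.

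Since $0\le R_c\le1$,

$$|\hat R-R|\le\sum_{c:\,n_c\ge1}\frac{n_c}n|\hat R_c-R_c|+\frac12\sum_c\Big|\frac{n_c}n-p_c\Big|.$$

Now use $\sum_c\sqrt{n_c}\le\sqrt{kn}$ and $\sum_c\mathbb E|n_c/n-p_c|\le\sum_c\sqrt{p_c/n}\le\sqrt{k/n}$. We obtain

$$\mathbb E|\hat R-R|\le4\theta+\sqrt{\frac{2k\ln(n+1)}n}+\frac12\sqrt{\frac kn}\le4\theta+3\sqrt{\frac{k\ln(n+1)}n}.\qquad∎$$

*Proof of Corollary 2.* Put $\Lambda=k\ln(n+1)+\ln T$ and $Y=\max_t\big((1-\theta)R(h^{(t)})-\hat R(h^{(t)})\big)_+$. Summing (3) over $t$ gives $\mathbb Ee^{2nY^2}\le e^\Lambda$, so $\mathbb EY\le\sqrt{\Lambda/(2n)}$. For every $t$,

$$R(\hat h)\le\hat R(\hat h)+\theta+Y\le\hat R(h^{(t)})+\theta+Y.$$

Take expectations and apply Theorem 2 to $h^{(t)}$. ∎

## 11 Proof of Theorem 3

Use the two labels as components. By Lemma 1 with $\sigma=d^{-1/2}$, both are $\theta$-expanding for $\theta=e^{-r^2d/16}$.

A classifier is correct for at most one label at each $x$, and both components have the same law of $x$. Hence $\mu_+(A_h)+\mu_-(A_h)\le1$, so some label $y$ satisfies $\mu_y(A_h)\le1/2$. For this label, (1) gives $\mu_y(C_h)\le w_y(h)/2$. It follows that $w_y(h)\le\theta+w_y(h)/2$, that is, $w_y(h)\le2\theta$.

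Condition on the labels, and let $G$ be a set of $m$ indices with a common label $y$. Lemma 4 and Markov's inequality give

$$\mathbb P\{s_i\in C_h\text{ for all }i\in G,\ \text{and }w_y(h)\le2\theta\}\le(2\theta)^m.$$

If $\min(M_+,M_-)\ge m$, this event occurs for at least one such $G$. There are at most $\binom nm$ choices of $G$, and a union bound completes the proof. ∎
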